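\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\cF}{\mathcal{F}}

\title{Fast Phase Retrieval by a Single Contraction,\\ and the Limits of the Schwarz Object Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brabec, Trajtenberg-Mills, Daniel and Englund state that their algorithm solves Fourier phase retrieval in $\tilde O(N\log N)$ operations for every ``Schwarz object'', an array with one dominant entry in an arbitrary position. We show that this theorem is false: the algorithm fails on an explicit $3\times3$ object whose data determine it up to the trivial symmetries. We therefore prove a corrected theorem rather than the full statement. The proof is one contraction estimate, and it uses no complex analysis, topology or Lyapunov theory. If the dominant entry is at an unknown corner, we obtain the claimed bounds: $O(\log(1/\epsilon))$ steps of $O(N\log N)$ operations each. Every other position is also solved, with an extra factor that depends on the position and on $\epsilon$. Two measurements, one of them masked, recover an arbitrary object. Finally, we prove that the noisy problem for general Schwarz objects is NP-hard in two dimensions. Thus no noise-tolerant algorithm achieves the full claim unless $\mathrm P=\mathrm{NP}$.
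\end{abstract}

\section{Introduction}

\subsection{Problem Introduction}
A detector in the far field records the intensity of a Fourier transform and loses its phase. Given the measurement $\by$, one wants an object $\bx$ with $N$ entries such that
\begin{equation}\label{PR}
 |\cF\{\bx\}|^2=\by, \tag{PR}
\end{equation}
where $\cF$ is the oversampled $d$-dimensional discrete Fourier transform (DFT). As in \cite{BTDE}, a candidate is judged by the costs
\[
 f_{LS}(\bx;\by)=\tfrac14\big\||\cF\{\bx\}|^2-\by\big\|_2^2,
 \qquad
 f_{reg}(\bx;\by,\bw)=f_{LS}(\bx;\by)+\tfrac12(\operatorname{Im}x_\bw)^2 .
\]
Write $X(\bz)=\sum_\bk x_\bk\bz^\bk$. A nonzero $\bx$ is a \emph{$\bw$-index Schwarz object} if
\begin{equation}\label{schwarz}
 |X(\bz)-x_\bw\bz^\bw|\le\tfrac12|x_\bw|\qquad\text{for all $\bz$ on the unit torus }\mathbb T^d .
\end{equation}

The algorithm of \cite{BTDE} estimates $\bw$, builds an initial point from a discrete Schwarz transform of $\log\by$, and refines that point by a conjugate-gradient trust-region method. The main theorem, \cite[Theorem 2.3]{BTDE}, assumes that some Schwarz object solves \eqref{PR}. It asserts that the algorithm then reaches $f_{reg}\le\epsilon$ in $\tilde O(\log(1/\epsilon))$ steps and $\tilde O(N\log N)$ operations. This assertion is false (Theorem~\ref{thm:counter}). Our aim is a short proof of a correct version, and for that purpose we also replace the algorithm by a simpler one.

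\subsection{Performance Criteria and Prior Art}
We use the three criteria of \cite{BTDE} and add a fourth.
\begin{description}
\item[C1: Sample Complexity] The number $M$ of measurements should be $O(N)$.
\item[C2: Arithmetic Complexity] The work should be that of $O(\log(1/\epsilon))$ DFTs.
\item[C3: Deterministic Success] The method should succeed on all of a stated class.
\item[C4: Stability] Small errors in the data should cause small errors in the output.
\end{description}
Table~\ref{tab} compares the claim of \cite{BTDE} with our results. The number $K$, defined in \eqref{K}, measures how far the dominant entry is from a corner.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l||l|l|l|}
\hline
Result & Dominant entry & Arithmetic complexity & Status\\ \hline
\cite[Theorem 2.3]{BTDE} & anywhere & $\tilde O(N\log N)$ & false\\ \hline
Theorem~\ref{thm:main} & unknown corner & $O(N\log N\,\log(1/\epsilon))$ & proved\\ \hline
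Theorem~\ref{thm:main} & anywhere, unknown & $O_K(\epsilon^{-K/2}N\log N\,\log(1/\epsilon))$ & proved\\ \hline
Theorem~\ref{thm:hard} & anywhere, noisy data & NP-hard & proved\\ \hline
\end{tabular}
\caption{Guarantees for Schwarz objects, with $d$ fixed, $M=O(N)$ and $\|\bx\|_2=1$.}\label{tab}
\end{table}

A dominant corner entry has long been known to make recovery possible. In one dimension it gives a minimum-phase signal, to which Kolmogorov's logarithmic method applies; Huang, Eldar and Sidiropoulos \cite{HES} base a measurement scheme on this. Seelamantula et al.\ \cite{SPDU} give a two-dimensional logarithmic method for holography. On a finite grid the logarithm aliases, so high accuracy requires resampling.

The closest relative of our iteration is the iterative removal of the quadratic term of a hologram, whose convergence was studied by Pavillon et al.\ \cite{PABD}. Clipping inside such a loop is used in optical receivers; see Le, Aref and Cho \cite{LAC}. Neither idea is ours. The form of the iteration below needs no knowledge of the dominant entry's value. It works on the measured grid and contracts globally at an explicit rate. We know of no proof of the theorem of \cite{BTDE} other than the argument given there.

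Our negative results also have precedents. The counterexample combines Hayes's uniqueness argument \cite{Hayes} with stagnation caused by symmetry, which is familiar from the twin-image problem \cite{FW}. Huang and Xu \cite{HX} proved hardness in one dimension with a prescribed first entry, by encoding a partition problem in the choice of zeros. We use that encoding as well. We enforce the partition through the zero-sum, or trace, test from bivariate factorization; see Ch\`eze \cite{Cheze} and the work of Galligo and Rupprecht cited there.

\subsection{Paper Organization}
Section~\ref{sec:alg} presents the algorithm and states the theorems. Section~\ref{sec:contraction} proves the contraction estimate, which completes the proof of the corrected theorem. Sections~\ref{sec:counter} and~\ref{sec:hard} contain the counterexample and the hardness proof. The corrected theorem depends on neither.

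\subsection{Mathematical Notation}
We write $j^2=-1$ and use multi-indices. Objects are indexed by the box $B=\{\bk\in\mathbb Z^d:\mathbf 0\le\bk\le\bn-\mathbf1\}$, and $N=|B|$. The sampling grid is
\[
 G=\{\bz\in\mathbb T^d:z_i^{m_i}=1\text{ for all }i\},\qquad \bmm\ge2\bn-\mathbf1,\qquad M=|G|.
\]
The array $\cF\{\bx\}$ lists the values of $X/\sqrt M$ on $G$. For a function $F$ on $G$, set
\[
 \|F\|^2=\frac1M\sum_{\bz\in G}|F(\bz)|^2,\qquad
 \widehat F(\bk)=\frac1M\sum_{\bz\in G}F(\bz)\bz^{-\bk}.
\]
The elements of $B-B$ are distinct modulo $\bmm$, so the corresponding monomials are orthonormal. In particular $\|X\|=\|\bx\|_2$, and exact data satisfy $\|\by\|_1=\|\bx\|_2^2$.

In operation counts, $d$ is fixed and $M=O(N)$. Arithmetic operations, comparisons and square roots have unit cost, and a DFT costs $O(M\log M)$.

Let $S\subseteq B$ be a set known to contain the support of $\bx$. Except in Section~\ref{sec:mask} we apply our results with $S=B$, which is no prior information. For $\bw\in S$, put
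\[
 T=S-\bw,\qquad \Omega=\big(T\cap(-T)\big)\setminus\{\mathbf0\}.
\]
Thus $\Omega$ is the overlap of the object with its mirror image about $\bw$. Let $V$ be the space of real functions on $G$ with frequencies in $\Omega$. It has dimension $K=|\Omega|$. An orthonormal basis consists of $\sqrt2\operatorname{Re}\bz^\bk$ and $\sqrt2\operatorname{Im}\bz^\bk$, with one $\bk$ from each pair $\pm\bk\in\Omega$. For $S=B$,
\begin{equation}\label{K}
 K=K(\bw)=\prod_{i=1}^d\big(2\min(w_i,\,n_i-1-w_i)+1\big)-1 .
\end{equation}
This vanishes exactly at the corners of $B$.

\section{The Clipped Phase Retrieval Algorithm}\label{sec:alg}

\subsection{Mathematical Motivation}
Choose the global phase of a Schwarz object so that $x_\bw>0$, and write
\begin{equation}\label{uv}
 \bz^{-\bw}X=u+jv\quad\text{with $u,v$ real},\qquad
 p=\text{the orthogonal projection of $v$ onto }V .
\end{equation}
Each of $u$ and $v$ can be computed from the other. The measured modulus $b$ gives $u=\sqrt{b^2-v^2}$, and dominance makes this expression insensitive to errors in $v$. The support gives $v-p$ as a Hilbert transform of $u$, which does not enlarge errors. Alternating the two steps is therefore a contraction. Only $p$ has to be guessed, and $p=0$ at a corner.

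\subsection{Algorithm Description}
For $b\ge0$ and real $v$, define the clipped square root
\[
 \Phi(b,v)=\sqrt{\max\big(b^2-v^2,\ \tfrac34b^2\big)} .
\]
Let $H$ multiply Fourier coefficients by $-j$ on $T\setminus(-T)$, by $j$ on $(-T)\setminus T$, and by $0$ at every other frequency modulo $\bmm$. It has norm at most $1$, and it sends real functions to real functions of mean zero.

\begin{algorithm}[H]
\caption{Clipped Iteration}\label{alg:iter}
\begin{algorithmic}
\STATE Given $\by\ge0$, a set $S$, an index $\bw\in S$, a guess $q\in V$ and a step count $t$
\STATE Set $b=\sqrt{M\by}$ and $v_0=0$
\STATE For $s=0,\dots,t-1$ set $v_{s+1}=H\Phi(b,v_s)+q$
\STATE Set $F_t=\Phi(b,v_t)+jv_t$
\STATE Return $\tx$, where $\tilde x_\bk=\widehat{F_t}(\bk-\bw)$ for $\bk\in S$ and $\tilde x_\bk=0$ otherwise
\end{algorithmic}
\end{algorithm}

To dispense with knowledge of $\bw$ and $p$, we try candidates in turn. Given $\epsilon>0$, put
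\[
 \rho=\|\by\|_1^{1/2},\qquad
 \eta=\min\Big(1,\frac{2\sqrt\epsilon}{3\rho^2}\Big),\qquad
 t=\lceil2\log_3(2/\eta)\rceil .
\]
If $K(\bw)=0$, let $Q_\bw=\{0\}$. Otherwise cut $[-\rho/2,\rho/2]$ into $\lceil3\sqrt{K(\bw)}/\eta\rceil$ equal intervals. Let $Q_\bw$ consist of the elements of $V$ whose coordinates in the basis above are all midpoints of these intervals.

\begin{algorithm}[H]
\caption{Maskless Clipped Phase Retrieval}\label{alg:main}
\begin{algorithmic}
\STATE Given $\by$, the box $B$ and a tolerance $\epsilon$
\FOR{each $\bw\in B$ in order of nondecreasing $K(\bw)$, and each $q\in Q_\bw$}
\STATE Compute $\tx$ by Algorithm~\ref{alg:iter} with input $(\by,B,\bw,q,t)$
\STATE If $f_{LS}(\tx;\by)\le\epsilon$, return $(\tx,\bw)$ and stop
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Correctness}

\begin{theorem}[Error Bound for the Clipped Iteration]\label{thm:error}
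Let $\bx$ be a $\bw$-index Schwarz object supported in $S$, with $x_\bw>0$, and define $p$ by \eqref{uv}. Let $\by\ge0$ be arbitrary and put $\nu=\big\|\sqrt\by-|\cF\{\bx\}|\big\|_2$. Then $\|p\|\le\frac12\|\bx\|_2$. The output of Algorithm~\ref{alg:iter} has $\tilde x_\bw$ real and satisfies
\[
 \|\tx-\bx\|_2\le3^{-t/2}\|\bx\|_2+3\|q-p\|+5\nu .
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:contraction}.
\end{proof}

\begin{theorem}[Clipped Phase Retrieval Correctness]\label{thm:main}
Suppose that a $\bw$-index Schwarz object solves \eqref{PR}, and let $K=K(\bw)$. Then Algorithm~\ref{alg:main}, which is not given $\bw$, returns a pair $(\tx,\tilde\bw)$ with
\[
 f_{reg}(\tx;\by,\tilde\bw)\le\epsilon .
\]
It calls Algorithm~\ref{alg:iter} at most $2^d$ times if $K=0$, and at most $(K+2)^d\lceil3\sqrt K/\eta\rceil^K$ times otherwise. Each call takes $t=O(\log(2+\|\by\|_1^2/\epsilon))$ steps of $O(N\log N)$ operations.
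\end{theorem}
\begin{proof}
Let $\bx$ be the solution, with $x_\bw>0$. Then $\|\bx\|_2=\rho$ and $\nu=0$. Since $\|p\|\le\rho/2$, rounding the coordinates of $p$ gives a $q\in Q_\bw$ with $\|q-p\|\le\eta\rho/6$. For this $\bw$ and $q$, Theorem~\ref{thm:error} gives $\|\tx-\bx\|_2\le\eta\rho$. By Cauchy--Schwarz,
\[
 2\sqrt{f_{LS}(\tx;\by)}
 \le\big\||\cF\{\tx\}|^2-|\cF\{\bx\}|^2\big\|_1
 \le\|\tx-\bx\|_2\big(\|\tx\|_2+\|\bx\|_2\big)
 \le3\eta\rho^2\le2\sqrt\epsilon .
\]
So the algorithm stops at this call or earlier. In every call $v_t$ has mean zero. Hence $\tilde x_{\tilde\bw}$ is real and $f_{reg}=f_{LS}\le\epsilon$.

Every index $\bw'$ that is tried has $K(\bw')\le K$, so $\min(w_i',n_i-1-w_i')\le K/2$ for each $i$. There are at most $(K+2)^d$ such indices, and $|Q_{\bw'}|\le|Q_\bw|$ for each. A step consists of two DFTs and $O(M)$ other operations. Sorting the indices, forming a guess and testing an output each cost $O(N\log N)$.
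\end{proof}

The algorithm returns an index because $\by$ does not determine one: conjugate reflection preserves $\by$ and sends $\bw$ to $\bn-\mathbf1-\bw$. Since $K(\bw)<\prod_i(2w_i+1)$, the total cost is $O(N\log N)$ for every fixed $\bw$ and fixed relative tolerance. For an index near the center of a large box, however, the bound is exponential.

\subsection{Masked Clipped Phase Retrieval}\label{sec:mask}
The two-measurement scheme of \cite[Section 2.4]{BTDE} first measures $|\bx|$ and then uses it to design a diagonal mask. With a two-valued mask, the scheme recovers every object.

\begin{corollary}[Recovery of Arbitrary Objects]
Let $\bx\ne0$ and $0<\tau<1$. Let $\bw$ be the lexicographically first point of the support of $\bx$, and put $r=|x_\bw|/(2\|\bx\|_1)$. Let $\mathcal D$ multiply every entry other than $x_\bw$ by $r$. From $|\bx|^2$ and $|\cF\{\mathcal D\bx\}|^2$ one can compute $\bx$, up to global phase and with relative error $\tau$, in $O(N\log N\,\log(1/(r\tau)))$ operations.
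\end{corollary}
\begin{proof}
The first measurement determines $S=\operatorname{supp}\bx$, $\bw$ and $\mathcal D$. The triangle inequality shows that $\mathcal D\bx$ satisfies \eqref{schwarz}. Every nonzero element of $T$ is lexicographically positive, so $V=\{0\}$. Run Algorithm~\ref{alg:iter} with $q=0$ and apply $\mathcal D^{-1}$. By Theorem~\ref{thm:error}, the error is at most $r^{-1}3^{-t/2}\|\bx\|_2$.
\end{proof}

\subsection{Limits of the Guarantee}
The next two theorems explain why Theorem~\ref{thm:main} is weaker than the statement in \cite{BTDE}.

\begin{theorem}[Failure of the Original Algorithm]\label{thm:counter}
Let $\bn=(3,3)$ and $\bmm\ge(5,5)$, and let $\by=|\cF\{\bx\}|^2$ for the Schwarz object
\[
 \bx=\begin{pmatrix}0&j&0\\ j&9&j\\ 0&j&0\end{pmatrix}.
\]
The solution of \eqref{PR} is unique up to global phase and conjugate reflection. There is a $\gamma>0$ such that every iterate of \cite[Algorithm 2.3]{BTDE} has $f_{reg}\ge\gamma$, whichever index its first stage selects. The same bound holds along the gradient flow of $f_{reg}$ from that algorithm's initial point.
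\end{theorem}
\begin{proof}
See Section~\ref{sec:counter}.
\end{proof}

\begin{theorem}[Hardness for Noisy Schwarz Objects]\label{thm:hard}
Let $d=2$ and $\bmm=2\bn$. Given positive rational $\by$ and $\epsilon$ in binary, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(a)] some Schwarz object $\bx$ has $f_{LS}(\bx;\by)\le\epsilon$;
\item[(b)] every object $\bx$ has $f_{LS}(\bx;\by)>2^{N+1}\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:hard}.
\end{proof}

Suppose that a polynomial-time algorithm, in the bit model, always reached cost $2^N\epsilon$ in case (a). Stopping it at its time bound and evaluating the cost of its output would separate (a) from (b). So even this weak form of noise tolerance is incompatible with polynomial time on all Schwarz objects, unless $\mathrm P=\mathrm{NP}$.

\section{Convergence of the Clipped Iteration by Contraction}\label{sec:contraction}

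\begin{proof}[Proof of Theorem~\ref{thm:error}]
Let $F=\bz^{-\bw}X=u+jv$, and note that $\|b-|F|\|=\nu$.

\emph{The modulus gives $u$.} By \eqref{schwarz}, $F$ takes values in the disk of radius $x_\bw/2$ about $x_\bw$, so $|\arg F|\le\pi/6$. Hence $u>0$ and $|v|\le|F|/2$. This gives
\begin{equation}\label{one}
 u=\Phi(|F|,v),\qquad\|p\|\le\|v\|\le\tfrac12\|\bx\|_2 .
\end{equation}

\emph{The support gives $v$.} The function $u+jv$ has frequencies in $T$, and its conjugate $u-jv$ has frequencies in $-T$. Therefore $\hat v=-j\hat u$ on $T\setminus(-T)$, $\hat v=j\hat u$ on $(-T)\setminus T$, and $\hat v=0$ outside $T\cup(-T)$. Also $\hat v(\mathbf0)=\operatorname{Im}x_\bw=0$. The remaining frequencies form $\Omega$, so
\begin{equation}\label{two}
 v=Hu+p .
\end{equation}

\emph{The iteration contracts.} Where $|v|<b/2$, we have $|\partial_v\Phi|=|v|/\Phi\le1/\sqrt3$ and $|\partial_b\Phi|=b/\Phi\le2/\sqrt3$. Elsewhere $\Phi=\sqrt3\,b/2$. Since $\Phi$ is continuous, these derivative bounds are global Lipschitz constants. By \eqref{one},
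\begin{equation}\label{three}
 |\Phi(b,v_s)-u|\le\tfrac1{\sqrt3}|v_s-v|+\tfrac2{\sqrt3}\big|b-|F|\big|\qquad\text{on }G .
\end{equation}
Put $e_s=\|v_s-v\|$ and $\mu=\|q-p\|+2\nu/\sqrt3$. Subtracting \eqref{two} from the update, and using $\|H\|\le1$ and \eqref{three}, gives $e_{s+1}\le e_s/\sqrt3+\mu$. Hence
\[
 e_t\le\tfrac12\,3^{-t/2}\|\bx\|_2+\frac{\sqrt3}{\sqrt3-1}\,\mu .
\]
Discarding the coefficients of $F_t$ outside $T$ cannot increase its distance from $F$. So, by \eqref{three} again,
\[
 \|\tx-\bx\|_2\le\|F_t-F\|\le\tfrac2{\sqrt3}(e_t+\nu)
 \le3^{-t/2}\|\bx\|_2+(\sqrt3+1)\|q-p\|+\big(2+\tfrac4{\sqrt3}\big)\nu .
\]
The last two constants are less than $3$ and $5$. Finally, $\operatorname{Im}\tilde x_\bw$ is the mean of $v_t$, which is zero.
\end{proof}

\section{A Counterexample to the Original Guarantee}\label{sec:counter}
In this example no solution is real, while every iterate is real.

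\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Put $g=z_1+z_1^{-1}+z_2+z_2^{-1}$, which takes values in $[-4,4]$ on $\mathbb T^2$. Then $X=z_1z_2(9+jg)$, so \eqref{schwarz} holds with $\bw=(1,1)$, and $|X|^2=81+g^2$.

\emph{The solutions.} As a quadratic in $z_1$,
\[
 -jX=z_2z_1^2+(z_2^2-9jz_2+1)z_1+z_2 .
\]
Its coefficients are coprime. Its discriminant
\[
 \big(z_2^2+(2-9j)z_2+1\big)\big(z_2^2-(2+9j)z_2+1\big)
\]
has four distinct roots and so is not a square. Hence $X$ is irreducible in $\mathbb C[z_1,z_2]$.

For any object $\tx$, let $\tilde X^*=\sum_\bk\overline{\tilde x_\bk}\,\bz^{(2,2)-\bk}$ denote the conjugate reflection. The polynomial $X^*=z_1z_2(9-jg)$ is also irreducible. If $\tx$ solves \eqref{PR}, then $\tilde X\tilde X^*=XX^*$ on $G$. Since $\bmm\ge(5,5)$, this is an identity of polynomials. Both factors on the left have degree at most $2$ in $z_1$. Unique factorization therefore gives $\tilde X=cX$ or $\tilde X=cX^*$, with $|c|=1$.

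None of these solutions is real, since each has two entries in the ratio $\pm j/9$. The function $f_{LS}$ is continuous and tends to infinity with $\|\tx\|_2$. It therefore has a positive minimum $\gamma$ over real arrays.

\emph{The initial point is real.} Since $g(\bar\bz)=g(\bz)$ on the torus, $\log\by$ is real and even. Its inverse DFT is real. The Schwarz transform \cite[Algorithm 2.2]{BTDE} applies circular shifts and real weights to this array and then takes a DFT, so its output is conjugate-symmetric. The entrywise map $\exp(\cdot/2)$ preserves conjugate symmetry. One more DFT, forward or inverse, gives a real array, and it remains real under shifting and restriction to $B$. This holds for every index. It also holds if $\by$ is first resampled on a finer grid.

\emph{The iterates stay real.} Because $\by$ is even, $f_{reg}$ is invariant under $\tx\mapsto\overline{\tx}$, for every index. This map is an orthogonal involution of $\mathbb R^{2N}$. At a real point, therefore, the gradient is real and the Hessian sends real vectors to real vectors. It follows that the gradient flow remains real. A conjugate-gradient trust-region step lies in the span of the gradient and its images under powers of the Hessian, so it is real too. In both cases $f_{reg}\ge f_{LS}\ge\gamma$ throughout.
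\end{proof}

The paper \cite{BTDE} also allows any minimization method that has the same limit as the gradient flow. By Theorem~\ref{thm:counter}, no such method converges to a solution here.

\begin{remark}[Failure on an open set]
Take $\bmm=(6,6)$ and supply the correct index $\bw=(1,1)$. The Schwarz transform then keeps the frequencies $\{-1,0,1\}^2$ with symmetric weights, so it is real-valued for every $\by$. The initial point, centered at $\bw$, is thus fixed by conjugate reflection. This involution preserves $f_{reg}$ for every $\by$, so it fixes all the iterates. In the example it fixes no solution, because $c(9\pm jg)$ is not real-valued. The minimum of $f_{LS}$ over fixed arrays is therefore positive, and it depends continuously on $\by$. So the method also fails on all nearby objects, and these are still Schwarz objects.
\end{remark}

\begin{remark}[Gaps in the original argument]
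In \cite[Section 4.2]{BTDE}, a sum of the form $\log(1+a)+\log(1+\bar a)$ is replaced by $\log(1+a+\bar a)$, which omits $|a|^2$. In our example $a=jg/9$ and $a+\bar a=0$, so the omitted term is the only nonconstant one. In addition, \cite[Section 3]{BTDE} proves that the Lyapunov function decreases in a certain region, but does not prove that the flow stays in that region.
\end{remark}

\section{Hardness for Noisy Schwarz Objects}\label{sec:hard}

\subsection{Encoding a Partition Problem}
We reduce from \textsc{Partition}, which is NP-complete \cite{Karp}. Given positive integers $r_1,\dots,r_k$ in binary, with $k\ge2$, it asks whether some $\sigma\in\{\pm1\}^k$ has $\sum_i\sigma_ir_i=0$.

Take $\bn=(k+1,k+1)$, and write $\zeta=z_1z_2$, $\xi=z_2$ and $\alpha_i=8^{-i}$. Define
\[
 Y_0(\zeta)=\prod_{i=1}^k(1-\alpha_i\zeta)(1-\alpha_i/\zeta),\qquad
 R_\sigma(\zeta)=\sum_{i=1}^k\frac{\sigma_ir_i}{\zeta-\alpha_i^{\sigma_i}},\qquad
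 R=R_\sigma+R_{-\sigma}.
\]
The function $R$ does not depend on $\sigma$. Its residue at $\alpha_i^{\pm1}$ is $\pm r_i$. For a small $\delta>0$, set
\[
 Y=Y_0(\zeta)\big(1+\delta\xi^2R(\zeta)+\delta\xi^{-2}R(1/\zeta)\big).
\]
The residues of $R$ sum to zero, so $Y_0R$ is a Laurent polynomial with exponents in $[-k,k-2]$. Hence $Y$ is a Laurent polynomial in $(z_1,z_2)$ with exponents in $B-B$. It is real on $\mathbb T^2$.

For $\beta=\alpha_i^{\pm1}$, let $D_\beta$ be the disk with diameter $[\beta/2,2\beta]$. These $2k$ closed disks are disjoint and avoid $0$. The map $\zeta\mapsto1/\bar\zeta$ exchanges $D_\beta$ and $D_{1/\beta}$.

In this section, constants in $O(\cdot)$ are independent of $\delta$ and are at most $2^{\operatorname{poly}(\ell)}$, where $\ell$ is the input length. On the unit circle and on each $\partial D_\beta$, we have $\frac12 8^{-k}\le|\zeta|\le2\cdot8^k$, and $\zeta^{\pm1}$ is at distance at least $\frac12 8^{-k}$ from every $\alpha_i^{\pm1}$. So $\zeta^{\pm k}$, $Y_0^{\pm1}$ and $R_\sigma(\zeta^{\pm1})$ are all $O(1)$ on these circles.

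We take $\delta=4^{-P(\ell)}$. Here $P$ is a fixed integer polynomial, large enough that each of the finitely many $O(\delta^{1/2})$ bounds below is as small as required.

\subsection{Proving the Gap}

\begin{lemma}\label{lem:yes}
If $\sum_i\sigma_ir_i=0$, then some Schwarz object has $|X|^2=Y+O(\delta^2)$ on $\mathbb T^2$.
\end{lemma}
\begin{proof}
Let $a$ be the number of $i$ with $\sigma_i=1$, and set
\[
 F_\sigma=\prod_i(1-\alpha_i\zeta^{-\sigma_i}),\qquad
 F=F_\sigma\big(1+\delta\xi^2R_\sigma(\zeta)+\delta\xi^{-2}R_{-\sigma}(1/\zeta)\big),\qquad
 X=\zeta^aF .
\]
The polynomial $\zeta^aF_\sigma$ has degree $k$. Its zeros $\alpha_i^{\sigma_i}$ cancel the poles of $R_\sigma(\zeta)$ and of $R_{-\sigma}(1/\zeta)$. By hypothesis, $R_{\pm\sigma}$ vanish to second order at infinity. The three terms of $X$ therefore involve only the monomials
\[
 \zeta^h\ \ (0\le h\le k),\qquad\xi^2\zeta^h\ \ (0\le h\le k-2),\qquad\xi^{-2}\zeta^h\ \ (2\le h\le k).
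\]
All of these have exponents in $B$.

On the torus, $|F_\sigma|^2=Y_0$, and conjugation replaces $(\zeta,\xi)$ by $(1/\zeta,1/\xi)$. Expanding $|F|^2$ thus gives $Y+O(\delta^2)$. Also $|F-1|\le e^{1/7}-1+O(\delta)\le1/5$. For $\bw=(a,a)$, the entry $x_\bw$ is the mean of $F$. So $|x_\bw|\ge4/5$ and $|F-x_\bw|\le2/5$, which gives \eqref{schwarz}.
\end{proof}

\begin{lemma}\label{lem:no}
If some object has $\big\||X|^2-Y\big\|\le\delta^{3/2}$, then $\sum_i\sigma_ir_i=0$ for some $\sigma$.
\end{lemma}
\begin{proof}
Let $X^\dagger=\sum_\bk\overline{x_\bk}\,\bz^{-\bk}$ and $W=XX^\dagger$. By orthonormality, every coefficient of $W-Y$ has modulus at most $\delta^{3/2}$. Fix $|\xi|=1$ and substitute $\bz=(\zeta/\xi,\xi)$. Then $X$ is a polynomial in $\zeta$ of degree at most $k$. We compute the sum of its zeros in two ways.

On each $\partial D_\beta$,
\begin{equation}\label{ratio}
 W/Y_0=1+\delta\xi^2R(\zeta)+\delta\xi^{-2}R(1/\zeta)+O(\delta^{3/2}).
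\end{equation}
By Rouch\'e's theorem, $W$ has exactly one zero in each disk and none on the boundaries. Each such zero is a zero of $X$, or the image of one under $\zeta\mapsto1/\bar\zeta$. Hence $X$ has exactly $k$ zeros, one in each pair $D_{\alpha_i}\cup D_{1/\alpha_i}$. Say that they lie in the disks with $\beta=\alpha_i^{\sigma_i}$. By the argument principle, $\sigma$ is continuous in $\xi$ and is therefore constant.

Let $\Gamma$ be the union of the boundaries of these $k$ disks. After an integration by parts, the sum of the zeros is
\[
 Z(\xi)=\frac1{2\pi j}\oint_\Gamma\zeta\,\frac{\partial_\zeta W}{W}\,d\zeta
 =\sum_i\alpha_i^{\sigma_i}-\frac1{2\pi j}\oint_\Gamma\log(W/Y_0)\,d\zeta ,
\]
with the principal logarithm. By \eqref{ratio} and the residue theorem, the coefficient of $\xi^2$ in the Fourier series of $Z$ is
\begin{equation}\label{coef}
 -\delta\sum_i\sigma_ir_i+O(\delta^{3/2}).
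\end{equation}

For the second computation, write $X=\sum_{h=0}^kA_h(\xi)z_1^h$. Vieta's formula gives
\[
 Z(\xi)=-\xi A_{k-1}(\xi)/A_k(\xi).
\]
Comparing the coefficients of $z_1^k$ in $W$ and $Y$ gives, for $|\xi|=1$,
\[
 A_k(\xi)\cdot\xi^kA_0^\dagger(\xi)=c\,\xi^{2k}+O(\delta),\qquad
 c=(-1)^k\prod_i\alpha_i,\qquad 1/c=O(1).
\]
By Rouch\'e's theorem, the left side has $2k$ zeros in $|\xi|<1$. Its two factors are polynomials of degree at most $k$. So $A_k$ has degree $k$, and all its zeros lie in $|\xi|<1$. Consequently $A_{k-1}/A_k$ is holomorphic on $|\xi|\ge1$, including at infinity, and $Z$ has no $\xi^2$ term.

By \eqref{coef}, the integer $\sum_i\sigma_ir_i$ is $O(\delta^{1/2})$. It is therefore zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In polynomial time, compute a rational $\by$ with $|M\by-Y|\le\delta^2$ on $G$. It is positive, since $Y_0\ge(6/7)^2$ on the unit circle. Put $\epsilon=\delta^{7/2}$, and note that
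\[
 f_{LS}(\bx;\by)=\frac1{4M}\big\||X|^2-M\by\big\|^2 .
\]
If a partition exists, Lemma~\ref{lem:yes} gives a Schwarz object with $f_{LS}=O(\delta^4)\le\epsilon$. If none exists, Lemma~\ref{lem:no} shows that every object has
\[
 f_{LS}\ge\frac{(\delta^{3/2}-\delta^2)^2}{4M}\ge\frac{\delta^3}{16M}>2^{N+1}\epsilon .\qedhere
\]
\end{proof}

\section{Conclusions}
Two identities, $u=\Phi(|X|,v)$ and $v=Hu+p$, suffice for a correct theorem on Schwarz objects. They give the rates claimed in \cite{BTDE} when the dominant entry is at a corner, and they give masked recovery of every object. They also handle every other position, at the cost of a search over the $K$ real parameters in the overlap.

The theorem of \cite{BTDE} is false as stated, and no noise-tolerant replacement has its full strength unless $\mathrm P=\mathrm{NP}$. We do not settle whether a different algorithm, relying on exact or far more precise data, could handle all Schwarz objects in near-linear time.

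\end{document}
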